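# Jitter Bounds for Extremal Phase Daubechies Spaces Decay Like $1/\sqrt{\log N}$, While Those for Symmlet Spaces Stay Bounded Below

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $V$ be spanned by the integer translates of a real Daubechies scaling function of order $N$. Its jitter bound at $X$ measures how far the sampling points $X+k$ can be moved before their reproducing kernels cease to be a Riesz basis for $V$. For all sufficiently large $N$ and every real spectral factorization of the filter, we show that this bound vanishes at exactly one singular point modulo 1. We also determine its maximum over $X$ up to absolute constant factors. For the usual extremal phase factorization, the maximum tends to zero with exact order $1/\sqrt{\log N}$. At a fixed transcendental distance $\tau\in(0,1)$ to the right of the singular point, the bound is asymptotic to $\sqrt{\pi\tau/\log N}$. Moreover, a fixed separated set samples these spaces with bounds that are uniform for large $N$ if and only if its lower Beurling density exceeds 1. For Symmlets, defined by minimizing the supremum norm of the nonlinear part of the phase, the maximal jitter bound stays above an absolute positive constant for all large $N$.

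*Keywords:* shift-invariant space, irregular sampling, jitter, Kadec theorem, Daubechies wavelet, Symmlet, Zak transform, Beurling density

## 1. Introduction

The integer translates of a scaling function $\varphi$ span a *shift-invariant space* $V$. Wavelet algorithms start from the coefficients of some $f\in V$, whereas measurements give samples $f(X+k+\delta_k)$ with timing errors $\delta_k$. Thus one needs to know which centers $X$ allow stable reconstruction and how large the errors may be. The threshold for $\sup_k|\delta_k|$ is the *jitter bound* $\varepsilon(\varphi,X)$.

Ericsson and Grip studied the choice of $X$ numerically for Daubechies, Symmlet and B-spline wavelets [7], and they developed methods for estimating jitter bounds from below [8, 9]. The exact bound is $1/4$ for the Shannon space [11] and, at the best center, $1/2$ for continuous integrable totally positive generators [6]. The Daubechies spaces converge to the Shannon space as their order grows, so one might expect them to tolerate a fixed amount of jitter.

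We show that this is false for the standard, extremal phase, scaling functions $\varphi_N$. For large $N$ there is exactly one point $X_N$ modulo 1 at which regular sampling fails, and

$$
\max_X\varepsilon(\varphi_N,X)\asymp\frac1{\sqrt{\log N}},\qquad
\varepsilon(\varphi_N,X_N+\tau)\sim\sqrt{\frac{\pi\tau}{\log N}},
$$

the latter for every fixed transcendental $\tau\in(0,1)$. Even without jitter, the best ratio of Riesz bounds over all centers is asymptotic to $(\log N)/(4\pi)$. No other fixed separated set of density 1 restores uniform stability.

The cause is the phase of the filter. Symmlets, taken here to be the factorizations with the smallest nonlinear phase in supremum norm, have the same support and the same $|\widehat\varphi|$. We prove that at suitable centers they do tolerate a fixed amount of jitter for all large $N$.

In Section 3.1 we use the deconvolution $|\widehat\varphi|^2\approx\chi_{[-\pi,\pi]}*g$, of the kind discussed in [9, Remark 3], to reduce the sampling operator to two Fourier multipliers. In Section 3.2 we prove sampling theorems for all real factorizations in terms of one parameter $\gamma$, the normalized curvature of the phase at the Nyquist frequency. In Section 4 we estimate $\gamma$ for extremal phase, Symmlet and random factorizations.

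### Notation

We use $\widehat f(\xi)=\int f(x)e^{-i\xi x}\,dx$ and write $\|\cdot\|$ for $l_2$, $L_2$ and operator norms. The space $PW_\sigma$ consists of the $f\in L_2(\mathbb R)$ with $\operatorname{supp}\widehat f\subseteq[-\sigma,\sigma]$. For a function $a$ on $[-\pi,\pi]$, $a(D)$ is the Fourier multiplier on sequences that sends $(e^{ikt})_k$ to $a(t)(e^{ikt})_k$. A bounded sequence is identified with the corresponding diagonal operator.

The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $a\asymp b$ for $ca\le b\le Ca$ and $a\sim b$ for $a/b\to1$. A set $\Lambda\subset\mathbb R$ is *separated* if the distances between its points are bounded below by a positive number. Its lower Beurling density is
$$D^-(\Lambda)=\liminf_{R\to\infty}\inf_x\frac{\#(\Lambda\cap[x,x+R])}{R}.$$

## 2. Preliminaries

Let $\varphi$ be real, continuous and compactly supported, with orthonormal integer translates spanning $V$. The reproducing kernels of $V$ are $q_x=\sum_n\varphi(x-n)\varphi(\cdot-n)$. For $X\in\mathbb R$ and a bounded real sequence $\delta$, define

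$$
(T_{X,\delta}u)_k=\sum_n\varphi(X+k+\delta_k-n)u_n. \tag{1}
$$

This band matrix depends continuously on $\delta\in l_\infty$ in operator norm. The sequence $(q_{X+k+\delta_k})_k$ is a Riesz basis for $V$ exactly when $T_{X,\delta}$ is invertible on $l_2$. It is a frame exactly when $T_{X,\delta}$ is bounded below. We set

$$
\varepsilon(\varphi,X)=\inf\{\|\delta\|_\infty:\ T_{X,\delta}\text{ is not invertible}\},\qquad
\varepsilon(\varphi)=\max_X\varepsilon(\varphi,X). \tag{2}
$$

The function $\varepsilon(\varphi,\cdot)$ is 1-periodic and 1-Lipschitz. It is at most $1/2$, since jitter of that size can make two points coincide.

For a separated set $\Lambda$, let $A(\varphi,\Lambda)$ and $B(\varphi,\Lambda)$ be the infimum and supremum of $\sum_{\lambda\in\Lambda}|f(\lambda)|^2$ over $f\in V$ with $\|f\|=1$.

### 2.1. Analysis methods

Regular sampling is governed by the Zak transform [10, 19],

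$$
Z(x,\xi)=\sum_n\varphi(x+n)e^{-in\xi}=\sum_l\widehat\varphi(\xi+2\pi l)e^{i(\xi+2\pi l)x}. \tag{3}
$$

The second series converges absolutely in all our applications. The operator $T_{X,0}$ is the multiplier with symbol $Z(X,\cdot)$, so

$$
A(\varphi,X+\mathbb Z)=\min_\xi|Z(X,\xi)|^2,\qquad B(\varphi,X+\mathbb Z)=\max_\xi|Z(X,\xi)|^2. \tag{4}
$$

The point $X$ is called *regular* if the minimum is positive.

Lower bounds for $\varepsilon(\varphi,X)$ at regular points are usually obtained from norm estimates for a perturbation of $T_{X,0}$, as in [4, 8, 9, 14, 18]. The sharp constant $1/2$ was obtained for the Gaussian by complex analysis [1], and for all continuous integrable totally positive functions by total positivity and Fredholm theory [6]. Neither result covers Daubechies scaling functions, which change sign. We know of no earlier determination of the order of their jitter bounds as $N\to\infty$.

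### 2.2. One modulus, different phases

We recall the construction in [5, Chapters 6 and 8]. For $N\ge2$, put $P(y)=\sum_{k<N}\binom{N-1+k}{k}y^k$ and

$$
M(\omega)=\cos^{2N}(\omega/2)\,P(\sin^2(\omega/2))=1-c_N\int_0^\omega\sin^{2N-1}u\,du. \tag{5}
$$

Here $c_N=\left(\int_0^\pi\sin^{2N-1}u\,du\right)^{-1}=\sqrt{N/\pi}\,(1+O(1/N))$, and $M(\omega)+M(\omega+\pi)=1$.

Let $\mathcal D_N$ be the set of functions with $\widehat\varphi(\xi)=\prod_{j\ge1}m(2^{-j}\xi)$, where $m$ is a polynomial in $e^{-i\omega}$ of degree $2N-1$ with real coefficients, $m(0)=1$ and $|m|^2=M$. These functions are real and continuous, are supported in $[0,2N-1]$, and have orthonormal translates.

As a function of $y=\sin^2(\omega/2)$, $M=(1-y)^NP(y)$ has derivative $-2c_N(4y(1-y))^{N-1}$. Hence the roots of $P$ are simple. None is nonnegative, so at most one is real. Write each root as $(2-w-w^{-1})/4$ with $0<|w|<1$. Sums over $w$ will run over these $N-1$ numbers.

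A filter $m$ is a constant times $(1+e^{-i\omega})^N$ times one factor for each $w$. This factor is either $1-we^{-i\omega}$, in which case we put $\sigma_w=1$, or $e^{-i\omega}-w$, in which case $\sigma_w=-1$. The only restriction is $\sigma_{\bar w}=\sigma_w$. Thus, for $|\omega|\le\pi$,

$$
m(\omega)=\sqrt{M(\omega)}\,e^{i(\Psi(\omega)-p\omega)},\qquad
\Psi=\sum_w\sigma_w\theta_w,\qquad
\theta_w(\omega)=\operatorname{Im}\log(1-we^{-i\omega}), \tag{6}
$$

where $0\le p\le2N$ and $\Psi$ is odd and $2\pi$-periodic.

The *extremal phase* function $\varphi_N$ has all $\sigma_w=1$. By a *Symmlet* we mean any member of $\mathcal D_N$ that minimizes $\|\Psi\|_\infty$. This is the least asymmetric choice of [5, Section 8.1], with the supremum norm as the criterion.

For $|\xi|\le2\pi$ we have $\widehat\varphi=|\widehat\varphi|e^{i\Omega}$, with $\Omega$ as in the following formula, which also defines our main parameter:

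$$
\Omega(\xi)=-p\xi+\sum_{j\ge1}\Psi(2^{-j}\xi),\qquad
\gamma=\gamma(\varphi)=\frac{2|\Omega''(\pi)|}{N}. \tag{7}
$$

The roots of $P$ and the leading term of the extremal phase were studied by Shen and Strang [16, 17] and by Kateb and Lemarié-Rieusset [12]. We need only the following estimates. The inequalities $|y|\le1/2$ and $|4y(1-y)|\ge2^{1/N}$ for the roots, which appear in the proof, are due to [16].

**Lemma 1.** *For $|\omega|\le\pi/2$,*
$$
M(\omega+\pi)=1-M(\omega)\le\tfrac12\sin^{2N}\omega. \tag{8}
$$
*With $d_w=\min(|w-i|,|w+i|)$, we have*
$$
1-|w|\ge c\,d_w,\qquad d_w\ge cN^{-1/2},\qquad \#\{w:d_w\le r\}\le CNr^2\quad(r>0). \tag{9}
$$

*Proof.* If $|y|\le1/2$ and $0\le r\le1$, then $|1-ry|\le(2-r)|1-y|$. Integration from $0$ to $y$ gives
$$
|1-M|\le2c_N|y|\,|4y(1-y)|^{N-1}\int_0^1(r(2-r))^{N-1}dr
=|y|\,|4y(1-y)|^{N-1}\le\tfrac12|4y(1-y)|^N.
$$
The integral is evaluated by taking $y=1/2$, where the first inequality is an equality. This proves (8).

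Each coefficient of $P$ is at most half the next, so all roots satisfy $|y|\le1/2$ by the Eneström–Kakeya theorem. They therefore satisfy $|4y(1-y)|\ge2^{1/N}$. With $w=e^{i(a+ib)}$, this says $\sin^2a+\sinh^2b\ge2^{1/N}$, whence $\sinh^2b\ge\cos^2a+(\log2)/N$. It follows that $1-|w|\ge c(|\cos a|+N^{-1/2})$. Since
$$1-|w|\le d_w\le1-|w|+\sqrt2|\cos a|,$$
the first two claims in (9) follow.

Finally, (5) gives $M(\pi/2)=1/2$ and $|M(\pi/2+z)|\le Ce^{2N|z|^2}$ for complex $z$. By Jensen's formula there are at most $C(1+Nr^2)$ zeros with $|z|\le2r$. Together with $d_w\ge cN^{-1/2}$ and symmetry, this proves the last claim for $r\le1/2$. For larger $r$ it is trivial. □

By (9), for real $\omega$ and $1\le k\le4$,

$$
\left|\frac{d^k}{d\omega^k}\log(1-we^{-i\omega})\right|\le\frac{C}{|e^{i\omega}-w|^{k}}\le\frac C{(d_w+|\cos\omega|)^{k}}. \tag{10}
$$

Summation over dyadic ranges of $d_w$ gives

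$$
\sum_wd_w^{-1}\le CN,\qquad\sum_wd_w^{-2}\le CN\log N,\qquad\sum_wd_w^{-k}\le CN^{k/2}\quad(k=3,4). \tag{11}
$$

Consequently, for all choices of signs,

$$
|\Omega'|\le CN,\qquad|\Omega''|\le CN\log N,\qquad|\Psi^{(4)}|+|\Omega^{(4)}|\le CN^2. \tag{12}
$$

Also $|\Psi''|\le CN$ on $[-\pi/4,\pi/4]$ by (10), so

$$
\Omega''(\pi)=\tfrac14\Psi''(\pi/2)+O(N),\qquad\gamma\le C\log N. \tag{13}
$$

In particular, $\gamma\to\infty$ forces $N\to\infty$. Errors of size $e^{-cN}$ are negligible compared with any fixed negative power of $1+\gamma$.

## 3. Main results

From now on $N\ge N_0$, where $N_0$ is a sufficiently large absolute constant. Replacing $\varphi$ by $\varphi(2N-1-\cdot)$ reverses all signs $\sigma_w$. By reflecting the sampling points as well, we may and do assume throughout this section that $\Omega''(\pi)\le0$.

### 3.1. Deconvolution and the sampling operator

Define

$$
g(t)=\frac{c_N}2\cos^{2N-1}(t/2)\,\chi_{[-\pi,\pi]}(t),\qquad
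\widehat{\varphi^\circ}=\sqrt{\chi_{[-\pi,\pi]}*g}\;e^{i\Omega}. \tag{14}
$$

Since $\int g=1$, the translates of $\varphi^\circ$ are orthonormal. By (5), $|\widehat{\varphi^\circ}(\xi)|^2=M(\xi/2)$ for $|\xi|\le2\pi$, and $\widehat{\varphi^\circ}$ vanishes elsewhere.

**Lemma 2.** *For all $\varphi\in\mathcal D_N$ and $\xi\in\mathbb R$,*
$$
|\widehat\varphi(\xi)-\widehat{\varphi^\circ}(\xi)|\le Ce^{-cN}(1+|\xi|)^{-4}. \tag{15}
$$

*Proof.* For $|\xi|\le3\pi/2$, (8) gives
$$1-\prod_{j\ge2}M(2^{-j}\xi)\le\sum_{j\ge2}\sin^{2N}(2^{-j}\xi)\le Ce^{-cN}.$$
For $3\pi/2\le|\xi|\le2\pi$ it gives $M(\xi/2)\le2^{-N}$. This proves (15) for $|\xi|\le2\pi$.

For larger $\xi$ we group factors in pairs, as in [5, Chapter 7]. Put $\mu(\omega)=1$ if $\cos\omega\ge0$ and $\mu(\omega)=|\sin\omega|$ otherwise. By (8), $|\widehat\varphi|\le\Pi^N$, where $\Pi(\xi)=\prod_{j\ge1}\mu(2^{-j}\xi)$.

Write $\mu(\omega)=|\cos(\omega/2)|\,b(\omega)$. The function $b$ is continuous and $2\pi$-periodic, and $b\le2$ with equality only at odd multiples of $\pi$. Hence $b(\omega)b(2\omega)\le4\kappa^2$ for some $\kappa<1$. For $|\xi|\ge2\pi$, choose $n$ with $\pi/2<2^{-n}|\xi|\le\pi$. Then
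$$
\Pi(\xi)\le C(2\kappa)^n\frac{|\sin(\xi/2)|}{2^n|\sin(2^{-n-1}\xi)|}\le C|\xi|^{-c}.
$$
Moreover, $\Pi$ is continuous, and $\Pi(\xi)<1$ because $\mu(2^{-n}\xi)<1$. After decreasing $c$, we get $\Pi(\xi)\le|\xi|^{-c}$ for all $|\xi|\ge2\pi$. Thus $|\widehat\varphi(\xi)|\le|\xi|^{-cN}$ there. □

For $|t|\le\pi$, define $\vartheta(t)\in[-\pi/4,\pi/4]$, $E(t)$ and $Y(t)$ by
$$
\sin2\vartheta(t)=\int_{-t}^tg,\qquad E(t)\pm Y(t)=\Omega(\pi\pm t).
$$
The function $\vartheta$ is odd and increasing, $E$ is even and $Y$ is odd. Then

$$
\widehat{\varphi^\circ}(t\pm\pi)=\frac{\cos\vartheta\mp\sin\vartheta}{\sqrt2}\,e^{i(Y\pm E)}. \tag{16}
$$

With $\psi(x,t)=\pi x+E(t)+\pi/2$, put

$$
\alpha=\cos\vartheta\sin\psi+i\sin\vartheta\cos\psi,\qquad
\beta=\cos\vartheta\cos\psi-i\sin\vartheta\sin\psi. \tag{17}
$$

Note that $\partial_x\alpha=\pi\beta$, and that replacing $t$ by $-t$ conjugates both $\alpha$ and $\beta$. From (3), (15) and (16),

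$$
Z(x,\pi+t)=\sqrt2\,e^{i(tx+Y(t))}\alpha(x,t)+O(e^{-cN}). \tag{18}
$$

This holds uniformly in $x$ and $t$, and it may be differentiated twice in $x$ with the same error. Direct calculation gives

$$
\begin{gathered}
|\alpha|^2+|\beta|^2=1,\qquad \operatorname{Im}(\alpha\bar\beta)=\tfrac12\sin2\vartheta,\\
|\alpha|^2=\sin^2\vartheta+\cos2\vartheta\sin^2\psi\ge\max\left(\sin^2\vartheta,\tfrac12\sin^2\psi\right).
\end{gathered} \tag{19}
$$

We will always write
$$s=t\sqrt{N/(4\pi)},\qquad X^\circ=-\tfrac12-\Omega(\pi)/\pi.$$
Taylor's formula, (12) and (14) yield

$$
\psi(x,t)=\pi(x-X^\circ-\gamma s^2)+O(s^4),\qquad
\vartheta(t)=s\left(1+O(N^{-1}+s^2)\right). \tag{20}
$$

By monotonicity, $|\sin\vartheta|\ge c\min(|s|,1)$.

These formulas show the source of the instability. Whatever $x$ is, for large $\gamma$ the phase $\psi$ reaches a multiple of $\pi$ at some $s=O(\gamma^{-1/2})$. There the two terms (16) have almost the same modulus, and they nearly cancel in (3).

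We also need periodic sequences. For even $L$, let $H_L$ be the space of sequences with $u_{k+L}=-u_k$, with squared norm $L^{-1}\sum_{k=1}^L|u_k|^2$. It has the orthonormal basis $(e^{ik\lambda\pi/L})_k$, where $\lambda$ is odd and $|\lambda|<L$. If $\delta$ is $L$-periodic, then (1) defines an operator on $H_L$.

**Lemma 3.** *Fix $X$ and regard $\alpha,\beta$ as functions of $t$ with $x=X$. Let $(Ju)_k=(-1)^ku_k$ and $U=e^{i(XD+Y(D))}$. For real $\delta$ with $\|\delta\|_\infty\le1/4$, the operator*
$$S_\delta=2^{-1/2}(I+\delta\, iD)^{-1}JT_{X,\delta}JU^{-1}$$
*preserves real sequences, depends continuously on $\delta$, and satisfies*
$$
S_\delta=\alpha(D)+\pi\delta\,\beta(D)+O(\|\delta\|_\infty^2+e^{-cN}) \tag{21}
$$
*in operator norm on $l_2$. The same holds on $H_L$ if $\delta$ is $L$-periodic, with constants independent of $L$.*

*Proof.* The factor $I+\delta\,iD$ has a uniformly bounded inverse because $\|iD\|\le\pi$. All factors preserve real sequences.

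Put $r=\|\delta\|_\infty$ and $f=\sum u_n\varphi(\cdot-n)$, which is $C^2$ by (15). The remainder in the first order Taylor expansion of $f(X+k+\delta_k)$ has squared modulus at most $r^3\int_{-r}^r|f''(X+k+y)|^2dy$. Since $|\partial_x^2Z|\le C$, the sequence of remainders has norm at most $Cr^2\|u\|$, both in $l_2$ and in $H_L$. Hence (18) gives
$$
2^{-1/2}JT_{X,\delta}JU^{-1}=\alpha(D)+\delta\,\big(iD\,\alpha(D)+\pi\beta(D)\big)+O(r^2+e^{-cN}).
$$
The main term is $(I+\delta\,iD)(\alpha(D)+\pi\delta\,\beta(D))+O(r^2)$. □

### 3.2. The sampling theorems

We state the three theorems together and give their proofs afterwards. The first determines the order of the best jitter bound for every factorization.

**Theorem 1.** *There are absolute constants $N_0,c,C>0$ such that the following holds for $N\ge N_0$ and $\varphi\in\mathcal D_N$.*

*i. The Zak transform has exactly one zero in $[0,1)\times[0,2\pi)$, and it has the form $(X_\varphi,\pi)$. Thus $X$ is regular if and only if $X\notin X_\varphi+\mathbb Z$.*

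*ii. If $\operatorname{dist}(X-X_\varphi,\mathbb Z)\ge1/4$, then*
$$A(\varphi,X+\mathbb Z)\ge\frac c{1+\gamma}\qquad\text{and}\qquad\varepsilon(\varphi,X)\ge\frac c{\sqrt{1+\gamma}}.$$

*iii. For every $X$, $\varepsilon(\varphi,X)\le C/\sqrt{1+\gamma}$.*

For large $\gamma$ we can also find exact constants.

**Theorem 2.** *Let $\varphi$ run through a sequence in $\bigcup_N\mathcal D_N$ with $\Omega''(\pi)<0$ and $\gamma\to\infty$. Fix $\tau\in(0,1)$.*

*i. We have*
$$A(\varphi,X_\varphi+\tau+\mathbb Z)\sim\frac{2\tau}\gamma,\qquad\inf_X\frac{B(\varphi,X+\mathbb Z)}{A(\varphi,X+\mathbb Z)}\sim\gamma.$$

*ii. If $\tau$ is transcendental, then*
$$\varepsilon(\varphi,X_\varphi+\tau)\sim\frac12\sqrt{\frac\tau\gamma}.$$

The last theorem shows that the loss of stability is not peculiar to lattices.

**Theorem 3.** *Let $\varphi$ run through a sequence in $\bigcup_N\mathcal D_N$ with $\gamma\to\infty$, and fix a separated set $\Lambda$. If $D^-(\Lambda)>1$, then $\liminf A(\varphi,\Lambda)>0$. If $D^-(\Lambda)\le1$, then $A(\varphi,\Lambda)\to0$. In both cases $B(\varphi,\Lambda)$ stays bounded.*

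The upper jitter estimates come from the next lemma. Its idea is that of classical parametric resonance: a weakly damped oscillation is excited by a square wave of twice its frequency. Condition (22) keeps the higher harmonics away from resonance.

**Lemma 4.** *There are absolute constants $K_0\ge C_1>0$ with the following property. For every integer $K\ge K_0$ and compact interval $I\subset(0,\infty)$ there is $\gamma_0$ such that, if $\gamma\ge\gamma_0$, $\tau\in I$, $\rho=\sqrt{\tau/\gamma}$ and*
$$
\operatorname{dist}\big(\tau(\lambda^2-1),\mathbb Z\big)\ge K\rho\qquad\text{for all odd }\lambda\text{ with }3\le\lambda\le K, \tag{22}
$$
*then $T_{X^\circ+\tau,\delta}$ is not bounded below for some periodic $\delta$ with $\|\delta\|_\infty\le(1+C_1/K)\rho/2$.*

*Proof.* Put $X=X^\circ+\tau$. All $o(\cdot)$ terms refer to $\gamma\to\infty$ with $K$ and $I$ fixed. Let $t_*=\rho\sqrt{4\pi/N}$, choose an even integer $L$ within distance 1 of $\pi/t_*$, and put $t_0=\pi/L$. Then $t_0/t_*=1+o(\rho)$. By (20), for $|\lambda|\le K+1$,
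$$
\psi(X,\lambda t_0)=-\pi\tau(\lambda^2-1)+o(\rho),\qquad\vartheta(\lambda t_0)=\lambda\rho(1+o(1)).
$$
Hence
$$\alpha(\pm t_0)=\pm i\rho+o(\rho),\qquad \beta(\pm t_0)=1+o(1).$$
At all other frequencies $\lambda t_0$ of $H_L$ we have $|\alpha|\ge K\rho$. For $|\lambda|\le K$ this follows from (22) and $|\alpha|\ge|\sin\psi|/\sqrt2$. For $|\lambda|>K$ it follows from $|\alpha|\ge\sin\vartheta((K+1)t_0)$.

Take
$$\delta_k=r\operatorname{sgn}\sin(2kt_0),\qquad0\le r\le\rho,$$
and let $S_\delta$ act on the real sequences in $H_L$. Let $G$ be the plane with orthonormal basis $\sqrt2\cos kt_0$, $\sqrt2\sin kt_0$. The operator $\alpha(D)$ preserves $G$ and $G^\perp$, and $\|S_\delta-\alpha(D)\|\le4\rho$ by (21). Thus the $G^\perp$ diagonal block of $S_\delta$ is invertible, with inverse of norm at most $1/((K-4)\rho)$. Its Schur complement $\Sigma_r$ is a real $2\times2$ matrix, continuous in $r$, that differs from the $G$ diagonal block by at most $16\rho/(K-4)$.

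The entries of the compression of $\delta$ to $G$ are Riemann sums, and $L\to\infty$. The mean of $|\sin2u|$ is $2/\pi$, and the mean of $(1\pm\cos2u)\operatorname{sgn}\sin2u$ is zero. Therefore, for large $\gamma$,
$$
\Sigma_r=\begin{pmatrix}0&2r+\rho\\2r-\rho&0\end{pmatrix}+O(\rho/K),\qquad
\det\Sigma_r=\rho^2-4r^2+O(\rho^2/K),
$$
with absolute implied constants. For suitable $C_1$ and $K_0$, the determinant is positive at $r=0$ and negative at $r=(1+C_1/K)\rho/2\le\rho$. It vanishes at some intermediate $r$, and then $T_{X,\delta}u=0$ for a nonzero $u\in H_L$.

The truncations of $u$ to $|k|\le n$ have $l_2$ norms tending to infinity. Their images under the band matrix $T_{X,\delta}$ stay bounded. □

The matching lower estimate uses the same mean value $2/\pi$.

**Lemma 5.** *Let $\lambda_0,\dots,\lambda_n$ be real and linearly independent over $\mathbb Q$. Let $z$ run through a bounded sequence in $l_2$ and $h$ through positive numbers tending to zero. Suppose that $\min_j|t/h-\lambda_j|\to0$ uniformly for $t$ in the Fourier support of $z$. Then*
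$$\sum_k|\operatorname{Im}(z_k^2)|=\frac2\pi\|z\|^2+o(1).$$

*Proof.* Denote the sum by $Q(z)$. It is invariant under shifts, and $|Q(z)-Q(z')|\le\|z-z'\|\,\|z+z'\|$.

Fix $a\in\mathbb R$ and $\eta>0$. By Kronecker's theorem there is $v\in\mathbb R$ with $|e^{i\lambda_jv}-e^{ia}|<\eta$ for all $j$. The shift by $\lfloor v/h\rfloor$ has symbol $e^{i\lfloor v/h\rfloor t}$, which is within $\eta+o(1)$ of $e^{ia}$ on the Fourier support of $z$. Since $\eta$ is arbitrary, $Q(z)-Q(e^{ia}z)\to0$ for each $a$. Average over $a\in[0,2\pi]$ and use bounded convergence. □

*Proof of Theorem 1.* *i.* Put
$$W(x,t)=2^{-1/2}e^{-i(tx+Y(t))}Z(x,\pi+t),$$
so that $W-\alpha=O(e^{-cN})$ and $W(x,0)$ is real.

Let $0\le x\le1$ and $|s|\le c_0$, where $c_0$ is so small that $|\sin2\vartheta|\le1/2$. There the second $t$-derivatives of $W$ and $\alpha$ are $O(N^2)$. This follows from (12), from $\vartheta'=g/\cos2\vartheta$, and from Bernstein's inequality for $Z(x,\cdot)$, a uniformly bounded trigonometric polynomial of degree at most $2N$. Apply the elementary estimate
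$$|R'|\le2\|R\|_\infty/h+h\|R''\|_\infty$$
to $R=W-\alpha$ with $h=e^{-cN/2}$. It shows that $\partial_t(W-\alpha)$ is exponentially small for $|s|\le c_0/2$.

Suppose that $W(x,t)=0$, with $0\le x\le 1$ and $|t|\le\pi$. By (19), both $t$ and $\sin\psi(x,t)$ are exponentially small. On the segment between $0$ and $t$, the derivative
$$\partial_t\operatorname{Im}\alpha=\vartheta'\cos\vartheta\cos\psi-E'\sin\vartheta\sin\psi$$
therefore has modulus at least $c\sqrt N$. So $\partial_t\operatorname{Im}W$ has no zero there. Since $\operatorname{Im}W(x,0)=0$, Rolle's theorem forces $t=0$.

Finally, $W(x,0)$ is exponentially close to $\sin\pi(x-X^\circ)$ in $C^1(\mathbb R)$, and $W(x+1,0)=-W(x,0)$. Hence it has exactly one zero $X_\varphi$ modulo 1, and

$$
\operatorname{dist}(X_\varphi-X^\circ,\mathbb Z)=O(e^{-cN}). \tag{23}
$$

*ii.* By (23), $\operatorname{dist}(X-X^\circ,\mathbb Z)\ge1/5$. For a small absolute $c_1$ and $|s|\le c_1(1+\gamma)^{-1/2}$, (20) gives $|\sin\psi|\ge\sin(\pi/10)$. For all other $s$ we have $|\sin\vartheta|\ge c(1+\gamma)^{-1/2}$. Thus $|\alpha|\ge c(1+\gamma)^{-1/2}$ everywhere. The first claim follows from (4) and (18). The second follows from (21) and a Neumann series.

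*iii.* Since $\varepsilon\le1/2$, we may assume that $\gamma$ is large. Fix an integer $K\ge K_0$, and put $\rho_*=\sqrt{3/\gamma}$ and $\ell=2K\rho_*$. Write $X\equiv X^\circ+\tau'\pmod 1$ with $1\le\tau'<2$.

The set of $\tau$ with $\operatorname{dist}(\tau(\lambda^2-1),\mathbb Z)<K\rho_*$ has period $1/(\lambda^2-1)$ and density $2K\rho_*$. The sum of these periods over odd $\lambda\ge3$ is $1/4$. Hence the set of $\tau\in[\tau',\tau'+\ell]$ that violate (22) has measure at most
$$2K\rho_*(K\ell+1/4)<\ell.$$
Choose a $\tau$ in this interval that satisfies (22). Lemma 4, with $I=[1,3]$, gives $\varepsilon(\varphi,X^\circ+\tau)\le\rho_*$. By the Lipschitz property, $\varepsilon(\varphi,X)\le\ell+\rho_*$. □

*Proof of Theorem 2.* *i.* For $X=X_\varphi+\tau$, (20) and (23) give $\psi/\pi\equiv\tau-\gamma s^2+o(1)\pmod1$, uniformly for $\gamma s^2\le2$. Fix a small $\eta>0$. If $\gamma s^2\le\tau-\eta$, then $|\sin\psi|$, and hence $|\alpha|$, stays away from zero. For all other $s$,
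$$|\alpha|^2\ge\sin^2\vartheta\ge(\tau-\eta-o(1))/\gamma.$$
On the other hand, $\sin\psi=0$ at a point with $\gamma s^2=\tau+o(1)$, and there $|\alpha|^2=\sin^2\vartheta\sim\tau/\gamma$. The first formula now follows from (4) and (18).

For arbitrary $X$, the function $\psi/\pi$ takes both an integer value and a value in $\mathbb Z+1/2$ in a range $\gamma s^2\le1+o(1)$. By (19), $A\le(2+o(1))/\gamma$ and $B=2+o(1)$, uniformly in $X$. Combining this with the first formula for $\tau$ close to 1 proves the second.

*ii.* By (23) and the Lipschitz property, it suffices to consider $X=X^\circ+\tau$. Put $\rho=\sqrt{\tau/\gamma}$. Since $\tau$ is irrational, (22) holds for each fixed $K$ once $\gamma$ is large. Thus Lemma 4 gives $\limsup\varepsilon(\varphi,X)/\rho\le1/2$.

For the reverse inequality we first note that the numbers $\sqrt{\tau+j}$, $j=0,1,\dots$, are linearly independent over $\mathbb Q$. Indeed, a nontrivial integer relation $\sum n_j\sqrt{\tau+j}=0$ would make $\tau$ a root of the integer polynomial
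$$\prod_{\pm}\Big(\sum_j\pm n_j\sqrt{x+j}\Big).$$
This polynomial would vanish identically, and so would one of its analytic factors. That is impossible, since the first nonzero term of that factor is singular at a point where all later terms are analytic.

Now suppose that $\varepsilon(\varphi,X)<(1-\eta)\rho/2$ along a subsequence, for some $\eta>0$. The operator $S_0$ is invertible by Theorem 1. A noninvertible norm limit of invertible operators is not bounded below. Following a segment from $0$ to its first noninvertible point, we therefore find $\delta$ with $\|\delta\|_\infty\le(1-\eta)\rho/2$ such that $S_\delta$ is not bounded below. As $S_\delta$ is real, there is a real unit vector $u\in l_2$ with $\|S_\delta u\|\le\rho^2$. By (21),

$$
\|\alpha(D)u+\pi\delta\,\beta(D)u\|\le C\rho^2,\qquad\text{and so}\qquad\|\alpha(D)u\|\le2\rho. \tag{24}
$$

Fix $K>2$. Let $R=\{t:|\alpha(t)|\le K\rho\}$, which is a symmetric set, and put $u'=\chi_R(D)u$. Then $\|u-u'\|\le2/K$ and $\|u'\|^2\ge1-4/K^2$.

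On $R$, (19) and (20) give $|s|\le2K\rho$ and $\sin\psi=o(1)$. Since $0<\tau<1$, it follows that $\gamma s^2=\tau+j+o(1)$ for an integer $0\le j\le4K^2$. With $h=\sqrt{4\pi/(N\gamma)}$, we get, uniformly on $R$,

$$
|t|/h=\sqrt{\tau+j}+o(1),\qquad\tfrac12|\sin2\vartheta|\ge(1-o(1))\rho. \tag{25}
$$

Put $y=\beta(D)u'$ and $\tilde y=i\operatorname{sgn}(D)y$. Both are real and have norm at most 1. The sequence $z=y-i\tilde y$ has Fourier support in $R\cap(0,\pi]$. It satisfies $\|z\|^2\le2$ and $\operatorname{Im}(z_k^2)=-2y_k\tilde y_k$. By (25) and Lemma 5,
$$\sum_k|y_k\tilde y_k|\le2/\pi+o(1).$$
Consequently,
$$
|\langle\pi\delta\,\beta(D)u,\tilde y\rangle|\le\pi\|\delta\|_\infty\left(\frac2\pi+\frac2K+o(1)\right)\le(1-\eta)\left(1+\frac\pi K+o(1)\right)\rho.
$$

On the other hand, (19) gives $\operatorname{Re}\big(\alpha\,\overline{i\operatorname{sgn}(t)\beta}\big)=\frac12|\sin2\vartheta|$. Hence Parseval's formula and (25) give
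$$
\operatorname{Re}\langle\alpha(D)u,\tilde y\rangle\ge(1-o(1))(1-4/K^2)\rho.
$$
By (24), the last two estimates imply $1-4/K^2\le(1-\eta)(1+\pi/K)$. This is false for large $K$. □

*Proof of Theorem 3.* We use the Beurling–Landau theorems [13, 15]: a separated set $\Lambda$ is a sampling set for $PW_\sigma$ if $D^-(\Lambda)>\sigma/\pi$, and only if $D^-(\Lambda)\ge\sigma/\pi$.

Separation implies that $\|f|_\Lambda\|$ is bounded by a constant times $\|f\|+\|f'\|$. In particular, $\|f|_\Lambda\|\le C_\Lambda\|f\|$ on $PW_{2\pi}$. By (15), replacing $\varphi$ with $\varphi^\circ$ changes $\sqrt A$ and $\sqrt B$ by $o(1)$. We may therefore work in the space $V^\circ\subset PW_{2\pi}$ generated by $\varphi^\circ$. The claim about $B$ follows at once.

For each $t$, the two numbers (16) form a unit vector in $\mathbb C^2$. Projecting onto it gives, for $F\in PW_{2\pi}$,

$$
\operatorname{dist}(F,V^\circ)^2=\frac1{2\pi}\int_{-\pi}^\pi\left|\widehat{\varphi^\circ}(t-\pi)\widehat F(t+\pi)-\widehat{\varphi^\circ}(t+\pi)\widehat F(t-\pi)\right|^2dt. \tag{26}
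$$

For fixed $\nu\in(0,1)$, (8) shows that $\kappa=\sup_{|\xi|\ge\pi+\nu}|\widehat{\varphi^\circ}(\xi)|\to0$. Every unit vector in $V^\circ$ is within $\kappa$ of $PW_{\pi+\nu}$. This settles the case $D^-(\Lambda)>1$, since $\Lambda$ then samples $PW_{\pi+\nu}$ for small $\nu$. By (26), every unit vector in $PW_{\pi-\nu}$ is also within $\kappa$ of $V^\circ$.

Now let $D^-(\Lambda)\le1$. There are real unit vectors $f_n\in PW_{\pi+1/n}$ with $\|f_n|_\Lambda\|\to0$. After passing to a subsequence, the probability measures $|\widehat f_n|^2d\xi/(2\pi)$ converge weakly to a measure $\mu$ on $[-\pi,\pi]$.

Given $\eta>0$, choose $\nu\in(0,1)$ with $\mu\{\pi-2\nu\le|\xi|<\pi\}<\eta^2$. For each $a>0$, the closed set $\{|\xi|\ge\pi-2\nu,\ ||\xi|-\pi|\ge a\}$ then has mass less than $\eta^2$ under the $n$th measure, for all large $n$. Letting $a=a_n$ tend to zero slowly enough, we obtain for large $n$
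$$
f_n=u_n+b_ne^{i\pi x}+\overline{b_n}\,e^{-i\pi x}+r_n,
$$
where $u_n\in PW_{\pi-2\nu}$, $b_n\in PW_{a_n}$, $\|u_n\|,\|b_n\|\le1$ and $\|r_n\|\le\eta$.

Put $t^\sharp=\sqrt{8\pi/(N\gamma)}$, which corresponds to $\gamma s^2=2$. By (20), every $\varphi$ far enough along the sequence has the following properties: $\kappa\le\eta$, $t^\sharp\le\nu/2$, $\sin\vartheta(t^\sharp)\le\eta$, and $E$ takes all values modulo $\pi$ on $[0,t^\sharp]$. Fix such a $\varphi$. Choose $0<h<\nu/2$ so that $\widehat{\varphi^\circ}$ varies by at most $\eta$ over distances at most $h$. Choose a Schwartz function $v\in PW_h$ with $\|v\|=1$.

For each $y\in\mathbb R$, pick $t_y\in[0,t^\sharp]$ such that $b_n(y)e^{-iE(t_y)}$ is real, and set
$$v_y(x)=v(x-y)e^{it_yx},\qquad F_y=f_nv_y\in PW_{2\pi}.$$
The function $u_nv_y$ belongs to $PW_{\pi-\nu}$. Next, with $b=b_n(y)$, (16) gives
$$
\left|\widehat{\varphi^\circ}(t_y-\pi)\,b-\widehat{\varphi^\circ}(t_y+\pi)\,\bar b\right|=\sqrt2\,|b|\sin\vartheta(t_y)\le\sqrt2\,\eta|b|.
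$$
By (26) and the choice of $h$, the function $(be^{i\pi x}+\bar be^{-i\pi x})v_y$ is within $4\eta|b|$ of $V^\circ$. Altogether, $\operatorname{dist}(F_y,V^\circ)\le\Delta(y)$, where
$$
\Delta(y)=\eta\|u_nv_y\|+4\eta|b_n(y)|+2\|(b_n-b_n(y))v_y\|+\|r_nv_y\|.
$$
These norms do not depend on the choice of $t_y$. Fubini's theorem and the estimate $\|b_n(\cdot+x)-b_n\|\le a_n|x|$ give
$$\|\Delta\|\le6\eta+2a_n\|xv\|.$$

Let $A^\circ=A(\varphi^\circ,\Lambda)\le C_\Lambda^2$. Applying the definition of $A^\circ$ to the projection of $F_y$ onto $V^\circ$ gives
$$\sqrt{A^\circ}\,\|F_y\|\le\|F_y|_\Lambda\|+2C_\Lambda\Delta(y).$$
Taking $L_2$ norms in $y$, we obtain
$$\sqrt{A^\circ}\le\|f_n|_\Lambda\|+2C_\Lambda(6\eta+2a_n\|xv\|).$$
Now let $n\to\infty$, with $\varphi$ and $v$ fixed. Thus $\sqrt{A^\circ}\le12C_\Lambda\eta$ for all $\varphi$ far enough along the sequence. Since $\eta$ is arbitrary, the proof is complete. □

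## 4. Examples

It remains to estimate $\gamma$, which by (13) amounts to estimating $\Psi''(\pi/2)$. We treat the extremal phase in Section 4.1, Symmlets in Section 4.2 and typical factorizations in Section 4.3.

### 4.1. Extremal phase

The limiting group delay computed in [17] has infinite slope at $\pi/2$. The next proof finds the size of that slope for finite $N$.

**Theorem 4.** *For the extremal phase functions $\varphi_N$ and large $N$, we have $\Omega''(\pi)<0$ and*
$$\gamma(\varphi_N)=\frac{\log N}{4\pi}+O(1).$$
*Consequently, with $X_N=X_{\varphi_N}$, the following hold as $N\to\infty$.*

*i. $\varepsilon(\varphi_N)\asymp(\log N)^{-1/2}$.*

*ii. $\varepsilon(\varphi_N,X_N+\tau)\sim\sqrt{\pi\tau/\log N}$ for each fixed transcendental $\tau\in(0,1)$.*

*iii. $A(\varphi_N,X_N+\tau+\mathbb Z)\sim8\pi\tau/\log N$ for each fixed $\tau\in(0,1)$. The smallest ratio $B/A$ among the sets $X+\mathbb Z$ is asymptotic to $(\log N)/(4\pi)$.*

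*iv. For a fixed separated set $\Lambda$, $\liminf A(\varphi_N,\Lambda)>0$ if $D^-(\Lambda)>1$, and $A(\varphi_N,\Lambda)\to0$ otherwise.*

*Proof.* Write $\sum_w\log(1-we^{-i\omega})=\ell(\omega)+i\Psi(\omega)$, and put $h(u)=\ell(\pi/2+u)-\ell(\pi/2-u)$. The sum contains only negative frequencies, so the conjugate function formula gives
$$
\Psi''(\pi/2)=\frac1{2\pi}\int_0^\pi h''(u)\cot(u/2)\,du.
$$
By (10) and (11), $\int_0^\pi|h''|\le C\sum_wd_w^{-1}\le CN$ and $|h'''|\le CN^{3/2}$. Also $h''(0)=0$. Hence
$$
\Psi''(\pi/2)=\frac1\pi\int_{N^{-1/2}}^1\frac{h''(u)}u\,du+O(N).
$$

By (5), $2\ell=\log M-2N\log\cos(\omega/2)+\text{const}$. Thus $2h$ is the sum of
$$H(u)=\log M(\pi/2+u)-\log M(\pi/2-u)$$
and $N$ times a fixed smooth odd function on $[-1,1]$. The latter contributes $O(N)$ to the integral.

For $N^{-1/2}\le u\le1$ we have $1/2\le M(\pi/2-u)\le1$ and
$$
M(\pi/2+u)=c_N\int_u^{\pi/2}\cos^{2N-1}v\,dv\asymp\frac{\cos^{2N}u}{\sqrt N\,u}.
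$$
For the upper estimate, insert the factor $\sin v/\sin u$. For the lower one, integrate only over $[u,u+1/(Nu)]$, where the integrand changes by a bounded factor. It follows that
$$
H(u)=-Nu^2+O\big(Nu^4+1+\log(\sqrt N\,u)\big),\qquad|H'(u)|\le CNu.
$$
Two integrations by parts give
$$
\int_{N^{-1/2}}^1\frac{H''}u\,du=\left[\frac{H'}u+\frac H{u^2}\right]_{N^{-1/2}}^1+2\int_{N^{-1/2}}^1\frac H{u^3}\,du=-N\log N+O(N).
$$
Therefore $\Psi''(\pi/2)=-N\log N/(2\pi)+O(N)$. The formula for $\gamma$ follows from (7) and (13). The remaining statements follow from Theorems 1–3. □

By (13) and Theorem 1, every $\varphi\in\mathcal D_N$ with $N\ge N_0$ has $\varepsilon(\varphi)\ge c/\sqrt{\log N}$. Thus the extremal phase is the worst choice, up to a constant factor.

*Remark 1.* We have not computed $N_0$. Since the deterioration is logarithmic, it need not be visible at the orders examined numerically in [7]. We also do not determine an exact constant in Theorem 4(i), or in Theorem 4(ii) for algebraic $\tau$. Letting $\tau\to1$ in (ii) gives $\liminf\varepsilon(\varphi_N)\sqrt{\log N}\ge\sqrt\pi$.

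### 4.2. Symmlets

**Theorem 5.** *Every Symmlet $\varphi\in\mathcal D_N$ satisfies $\|\Psi\|_\infty\le C$ and $\gamma\le C$, with $C$ independent of $N$. Consequently, for $N\ge N_0$,*
$$\varepsilon(\varphi,X)\ge c\qquad\text{and}\qquad c\le A(\varphi,X+\mathbb Z)\le B(\varphi,X+\mathbb Z)\le C$$
*whenever $\operatorname{dist}(X-X_\varphi,\mathbb Z)\ge1/4$. In particular, these bounds hold for at least one of $X=0$ and $X=1/2$.*

The proof uses two facts about signs. The first is due to Bárány and Grinberg [2]: any finite sequence of vectors in the unit ball of a $d$-dimensional normed space can be given signs so that all partial sums have norm at most $2d$. The second is an instance of the rounding argument of Beck and Fiala [3].

**Lemma 6.** *If $z_1,\dots,z_n\in\mathbb C$ and $|z_j|\le1/2$, there are signs $\sigma_j$ with*
$$\Big|\sum_j\sigma_jz_j^k\Big|\le4(k+1)2^{-k}\qquad\text{for all }k\ge0.$$

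*Proof.* Start at $x=0\in[-1,1]^n$, and call a coordinate free if $|x_j|<1$. For $l=n,n-1,\dots,0$, move the free coordinates within the cube, preserving $\sum_jx_jz_j^k=0$ for $0\le k<l$, until at most $2l$ coordinates are free. This is possible because there are at most $2l$ real equations. As long as more coordinates are free, we can follow a nonzero solution until another coordinate reaches $\pm1$.

At the end all coordinates are signs. After the stage $l=k+1$, the $k$th sum is zero, and at most $2k+2$ coordinates can still change, each by at most 2. This proves the bound for $k<n$. For $k\ge n$ it is trivial. □

*Proof of Theorem 5.* We first construct signs for which $\|\Psi\|_\infty\le C$. A real $w$ contributes at most $\pi/2$, there is at most one of them, and $\theta_{\bar w}(\omega)=-\theta_w(-\omega)$. So it suffices to bound $\sum_{\operatorname{Im}w>0}\sigma_w\theta_w$.

By (9), these $w$ satisfy $1-|w|\asymp|w-i|$. Those in any one dyadic range of $|w-i|$ can therefore be divided into at most $C$ clusters $Q$, each with a member $w_Q$ such that
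$$|w-w_Q|\le r_Q/2\quad(w\in Q),\qquad r_Q=1-|w_Q|\asymp|w_Q-i|.$$
In each cluster, apply Lemma 6 to the numbers $(w-w_Q)/r_Q$. Expanding the logarithm about $w_Q$ gives
$$
G_Q(\omega):=\sum_{w\in Q}\sigma_w\theta_w(\omega)=n_Q\theta_{w_Q}(\omega)-\operatorname{Im}\sum_{k\ge1}b_{Q,k}\left(\frac{r_Q}{e^{i\omega}-w_Q}\right)^k,
$$
where $|n_Q|\le4$ and $|b_{Q,k}|\le8\cdot2^{-k}$. Hence $|G_Q|\le C$ and $|G_Q'|\le C/r_Q$.

Put $u=|e^{i\omega}-i|$. By continuity we need only consider $u>0$. We have $|e^{i\omega}-w_Q|\ge cu$. With $\theta_i(\omega)=\operatorname{Im}\log(1-ie^{-i\omega})$, we also have
$$|\theta_{w_Q}(\omega)-\theta_i(\omega)|\le Cr_Q/u.$$
This follows from the mean value theorem if $|w_Q-i|\le u/2$, and from boundedness otherwise. Thus

$$
G_Q(\omega)=G_Q(\pi/2)+O(u/r_Q),\qquad G_Q(\omega)=n_Q\theta_i(\omega)+O(r_Q/u). \tag{27}
$$

Order the clusters by $r_Q$. By the Bárány–Grinberg theorem, we can reverse the signs of whole clusters so that all initial sums of the vectors $(G_Q(\pi/2),n_Q)\in\mathbb R^2$ are bounded by an absolute constant. The same then holds for all final sums.

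Use the first formula in (27) when $r_Q>u$ and the second when $r_Q\le u$. The main terms have bounded sums by the choice of signs. The errors are dominated by geometric series, since each dyadic range contains at most $C$ clusters. Hence $|\sum_QG_Q|\le C$, and so every Symmlet has $\|\Psi\|_\infty\le C$.

A central second difference with step $N^{-1/2}$, together with (12), now gives
$$|\Psi''(\pi/2)|\le4N\|\Psi\|_\infty+CN\le CN.$$
Thus $\gamma\le C$ by (13). Theorem 1, (4) and (18) give the sampling bounds. □

### 4.3. Random factorizations

Most factorizations behave like Symmlets in this respect.

**Corollary 1.** *For $N\ge N_0$ and $\eta>0$, the proportion of $\varphi\in\mathcal D_N$ with $\varepsilon(\varphi)<\eta$ is at most $C\exp(-c\eta^{-4})$.*

*Proof.* A uniformly chosen member of $\mathcal D_N$ has independent signs, one for each conjugate pair and one for the real root, if there is one. By (10) and (11), $\Psi''(\pi/2)/N$ is then a sum of independent signs with coefficients whose squares sum to at most $C$. Hoeffding's inequality and (13) give
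$$\mathbb P(1+\gamma>y)\le Ce^{-cy^2}.$$
By Theorem 1, $\varepsilon(\varphi)<\eta$ implies $1+\gamma>c\eta^{-2}$. □
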